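# Multiplicative Updates for SVMs that Adapt to the Geometry near the Margin

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tsang and Kwok showed that the hard-margin support vector machine (SVM) on $m$ patterns can be trained to accuracy $\delta$ with $O(\delta^{-2}\ln m)$ multiplicative updates. Later methods have better worst-case exponents, but worst-case bounds do not benefit from a smooth kernel or from patterns lying far from the margin. We give a parameter-free multiplicative update that needs only $\tilde O(k^*(\delta))$ iterations with high probability. The *local dimension* $k^*(\delta)$ measures how well the patterns used by a nearly optimal solution fit a subspace, and never exceeds $\lceil\delta^{-1/3}\rceil$. If the patterns near the margin lie within $O(k^{-\gamma})$ of a $k$-dimensional subspace for every $k$, the bound becomes $\tilde O(\delta^{-1/(3+2\gamma)})$, whatever the other patterns are. We prove that this exponent is optimal for every $\gamma$, even among randomized algorithms. Each iteration uses one product with the kernel matrix and at most one of its columns.

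## 1 Introduction

Training a kernel SVM amounts to solving a quadratic program. For the hard-margin $\rho$-SVM, one minimizes $\boldsymbol\alpha'\mathbf K\boldsymbol\alpha$ over the probability simplex, and the optimal value $\rho^*$ is the squared margin. Multiplicative updates [Cristianini *et al.*, 1999] suit this constraint, and each costs one product with $\mathbf K$. Tsang and Kwok [2007] obtained the learning rate from a Bregman projection. For relative accuracy $\epsilon$, that is, absolute accuracy $\delta=\epsilon\rho^*$, their convergence theorem gives $O(\delta^{-2}\ln m)$ iterations.

Much better bounds are now available. The Frank–Wolfe method takes $O(1/\delta)$ iterations [Clarkson, 2010], and accelerated methods take $O(\sqrt{\ln m/\delta})$ [Nesterov, 2005; Ji *et al.*, 2021]. Karmarkar *et al.* [2026a; 2026b] approximate the margin to additive error $\epsilon'$ with $\tilde O(\epsilon'^{-2/3})$ matrix-vector products, which is $\tilde O((\epsilon\delta)^{-1/3})$ in our notation. For the associated matrix games, the exponent $2/3$ is optimal in the worst case [Kornowski and Shamir, 2025; Wu and Fang, 2026].

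Related bounds depend on conditioning. For quadratics on the $\ell_1$ ball, $O((L/\delta)^{1/3})$ products suffice [Ouyang, 2026; Loginov *et al.*, 2026], but $L$ is the spectral norm, which can be as large as $m$ for a kernel matrix. Linear rates under strict complementarity [Garber, 2020] involve a quadratic growth constant, which can be arbitrarily small.

Kernel problems often have a different kind of structure. Patterns far from the margin carry little weight in any good solution, and the others may be close to a low-dimensional subspace. This can happen when $\mathbf K$ is ill-conditioned, has no good low-rank approximation, and admits no sparse solution.

In this paper, we capture this structure by the local dimension $k^*(\delta)$ and show that $\tilde O(k^*(\delta))$ updates suffice (Theorem 1). Here $\tilde O$ hides logarithms of $m$, $1/\delta$ and the inverse failure probability. Since $k^*(\delta)\le\lceil\delta^{-1/3}\rceil$, even the worst case improves on $\tilde O((\epsilon\delta)^{-1/3})$. Our main contribution is to go below the exponent $1/3$ whenever the geometry near the margin allows it, without knowing that geometry in advance. For example, a Matérn kernel of order $\nu$ on $[0,1]^d$ needs $\tilde O(\delta^{-d/(3d+2\nu)})$ updates.

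Several ingredients are borrowed. Projecting onto all the constraints found so far is the principle of level methods [Lemaréchal *et al.*, 1995] and totally corrective boosting [Warmuth *et al.*, 2006]. Learning a low-rank model during optimization is central to [Karmarkar *et al.*, 2026a], and our model is the one used by [Ouyang, 2026]. Sampling columns by their residuals follows [Deshpande and Varadarajan, 2007; Chen *et al.*, 2022]. What we add is a projection that is weighted by these residuals and rewards poorly modeled patterns, together with an analysis that involves only nearly optimal solutions.

Section 2 develops the update and proves its convergence. Section 3 derives explicit rates and shows that they are optimal. Section 4 concludes.

## 2 Multiplicative Updating Rule with a Low-Rank Model

Section 2.1 states the problem and defines the local dimension. The algorithm is built in Sections 2.2 and 2.3, and analyzed in Section 2.4.

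### 2.1 Hard-Margin $\rho$-SVM

Let $(\mathbf x_i,y_i)$, $i=1,\dots,m$, be the training set, with $y_i=\pm1$ and feature map $\varphi$. Put $\phi_i=y_i\varphi(\mathbf x_i)$ and $\mathbf K=[\langle\phi_i,\phi_j\rangle]$, scaled so that $K_{ii}\le1$. We work in the span of the $\phi_i$. The diagonal of $\mathbf K$ is assumed known, and all other access is through products $\mathbf K\mathbf v$.

Write $\mathbf w(\boldsymbol\alpha)=\sum_i\alpha_i\phi_i$ and $q(\boldsymbol\alpha)=\|\mathbf w(\boldsymbol\alpha)\|^2$, and let $P_m$ be the probability simplex. The primal and dual problems are

$$\rho^*=\max_{\mathbf w}\Big(2\min_i\langle\mathbf w,\phi_i\rangle-\|\mathbf w\|^2\Big)=\min_{\boldsymbol\alpha\in P_m}q(\boldsymbol\alpha).$$

A *$\delta$-solution* is a pair $(\mathbf z,\mathbf w)$ with $\mathbf z\in P_m$ and duality gap at most $\delta$. If $\delta=\epsilon\rho^*$ with $\epsilon<1$, then $q(\mathbf z)\le(1+\epsilon)\rho^*$, and $\mathbf w$ has squared margin at least $(1-\epsilon)\rho^*$.

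For $\boldsymbol\alpha\in P_m$, the error of the best fit by a linear subspace is

$$\sigma_k(\boldsymbol\alpha)=\min_{\dim S\le k}\ \sum_i\alpha_i\operatorname{dist}(\phi_i,S).$$

The **local dimension** $k^*(\delta)$ is the smallest integer $k\ge1$ such that

$$\sigma_k(\boldsymbol\alpha)^2\le k^3\big(q(\boldsymbol\alpha)-\rho^*+\delta\big)\qquad\text{for all }\boldsymbol\alpha\in P_m.\tag{1}$$

The subspace may depend on $\boldsymbol\alpha$. As $\sigma_k\le1$, the condition restricts only those $\boldsymbol\alpha$ with $q(\boldsymbol\alpha)<\rho^*+k^{-3}$, and $k^*(\delta)\le\lceil\delta^{-1/3}\rceil$. Moreover, (1) holds for every $k\ge k^*(\delta)$, and $k^*$ is nonincreasing in $\delta$.

### 2.2 Bregman Projection

Suppose that $\mathbf K$ has been multiplied by the columns $\mathbf v$ of a matrix $\mathbf Z$. Let $V$ be the span of the corresponding vectors $\mathbf w(\mathbf v)$, and $\Pi_V$ the orthogonal projection onto it. Define

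$$q_V(\boldsymbol\alpha)=\|\Pi_V\mathbf w(\boldsymbol\alpha)\|^2,\qquad D_V(\boldsymbol\alpha)=\sum_i\alpha_i\operatorname{dist}(\phi_i,V).$$

Both are available without further products. With $\hat{\mathbf K}=\mathbf{KZ}(\mathbf Z'\mathbf{KZ})^+\mathbf Z'\mathbf K$, we have $q_V(\boldsymbol\alpha)=\boldsymbol\alpha'\hat{\mathbf K}\boldsymbol\alpha$ and $\operatorname{dist}(\phi_i,V)^2=K_{ii}-\hat K_{ii}$. Note that $q_V\le q$. As $V$ grows, $q_V$ increases and $D_V$ decreases.

A *state* consists of $V$, a point $\mathbf z\in P_m$ with $\mathbf w(\mathbf z)\in V$, a tolerance $\Delta>0$, and an integer guess $k\ge1$ of the local dimension. Set

$$U=q(\mathbf z),\qquad R=400\,k^{3/2}\sqrt\Delta,\qquad \Gamma_V(\boldsymbol\alpha)=\frac{U-q_V(\boldsymbol\alpha)}{\Delta}+\frac{D_V(\boldsymbol\alpha)}{R}.$$

The concave score $\Gamma_V$ is large when $\boldsymbol\alpha$ promises a decrease in the objective, or uses patterns that $V$ represents poorly. The state is *valid* if

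$$\Gamma_V(\boldsymbol\alpha)\le1\qquad\text{for all }\boldsymbol\alpha\in P_m\text{ with }q_V(\boldsymbol\alpha)\le U.\tag{2}$$

We now describe one *phase* of updates, starting from a valid state with subspace $V_0$. During the phase, $U,\Delta,k,R$ are fixed, and we abbreviate $q_{V_t},D_{V_t},\Gamma_{V_t},\Pi_{V_t}$ by $q_t,D_t,\Gamma_t,\Pi_t$. Let

$$B=1+4\ln(2m),\quad N=\lceil4000\,kB^{2/3}\rceil,\quad d_i=\operatorname{dist}(\phi_i,V_0),\quad c_i=1+\frac{d_i}{R},$$

and initialize $\alpha_i^{(0)}=p_i^{(0)}=1/(mc_i)$. For $t=1,\dots,N$, consider the compact convex set

$$Q_t=\{\boldsymbol\alpha\in P_m:\ q_{t-1}(\boldsymbol\alpha)\le U,\ \ \Gamma_{t-1}(\boldsymbol\alpha)\ge\tfrac12\}.\tag{3}$$

If it is empty, the phase ends. Otherwise, with the relative entropy $h(a,b)=a\ln(a/b)-a+b$, set

$$\boldsymbol\alpha_t=\arg\min_{\boldsymbol\alpha\in Q_t}\sum_ic_i\Big[h\big(\alpha_i,\alpha_i^{(t-1)}\big)+h\big(\max\{\alpha_i,p_i^{(t-1)}\},\,p_i^{(t-1)}\big)\Big]\tag{4}$$

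and $p_i^{(t)}=\max\{p_i^{(t-1)},\alpha_i^{(t)}\}$. Next, draw at most one index, choosing $i$ with probability $\alpha_i^{(t)}d_i/R$. Form $V_t$ by adding $\mathbf w(\boldsymbol\alpha_t)$ and the drawn $\phi_i$ to $V_{t-1}$.

The sets $Q_t$ are decreasing, and (2) gives $D_0(\boldsymbol\alpha_t)\le R$. Hence the sampling probabilities sum to at most one, and

$$1\le\sum_ic_i\alpha_i^{(t)}\le2.\tag{5}$$

Rule (4) is a multiplicative update. When $Q_t$ is strictly feasible, the KKT conditions give

$$\tilde\alpha_i=\alpha_i^{(t-1)}\exp\frac{\lambda_t-\eta_ty_if_t(\mathbf x_i)+\eta_t'\operatorname{dist}(\phi_i,V_{t-1})}{c_i},\qquad\alpha_i^{(t)}=\min\Big\{\tilde\alpha_i,\sqrt{\tilde\alpha_ip_i^{(t-1)}}\Big\}.$$

Here $f_t$ is the classifier with weight vector $\Pi_{t-1}\mathbf w(\boldsymbol\alpha_t)$, the multiplier $\lambda_t$ normalizes, and the multipliers $\eta_t,\eta_t'\ge0$ are adaptive learning rates. The analysis uses only (4).

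The second term in (4) slows down any weight that passes its previous record. It is modeled on the pathwise proof of Doob's maximal inequality [Acciaio *et al.*, 2013], and has the following effect.

**Proposition 1.** *If a phase makes all $N$ updates, then $H_1+H_2\le B$, where*

$$H_1=\sum_{t=1}^N\sum_ic_i\,h\big(\alpha_i^{(t)},\alpha_i^{(t-1)}\big),\qquad H_2=\sum_ic_ip_i^{(N)}.$$

*Proof.* For $b>0$, the function $h(\cdot,b)$ has slope $-\infty$ at zero. By induction, the objective in (4) is therefore finite on $Q_t$, and the support of $\boldsymbol\alpha_t$ contains that of every point of $Q_t$. On this support, the gradient at $\boldsymbol\alpha_t$ has entries $c_i\theta_i^{(t)}$, where

$$\theta_i^{(t)}=\ln\frac{\alpha_i^{(t)}}{\alpha_i^{(t-1)}}+\ln\frac{p_i^{(t)}}{p_i^{(t-1)}}.$$

Since $\boldsymbol\alpha_N\in Q_t$, optimality gives $\sum_ic_i\theta_i^{(t)}(\alpha_i^{(N)}-\alpha_i^{(t)})\ge0$. Summing over $t$, telescoping, and using (5),

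$$\sum_{t,i}c_i\alpha_i^{(t)}\theta_i^{(t)}\le\sum_ic_i\alpha_i^{(N)}\Big[\ln\big(mc_i\alpha_i^{(N)}\big)+\ln\big(mc_ip_i^{(N)}\big)\Big]\le4\ln(2m).$$

Whenever $p_i$ increases, we have $\alpha_i^{(t)}=p_i^{(t)}$. Thus $h\ge0$ implies

$$\alpha_i^{(t)}\theta_i^{(t)}\ge h\big(\alpha_i^{(t)},\alpha_i^{(t-1)}\big)+\big(\alpha_i^{(t)}-\alpha_i^{(t-1)}\big)+\big(p_i^{(t)}-p_i^{(t-1)}\big).$$

This also holds off the support, with the left side read as zero. Multiply by $c_i$ and sum. By (5), the right side totals at least $H_1+H_2-1$. $\square$

### 2.3 Estimating $\rho^*$ and the Local Dimension

A valid state brackets $\rho^*$ and provides a classifier.

**Proposition 2.**

1. *Validity is preserved when $V$ grows, $U$ decreases, or $k$ increases.*
2. *If (2) holds with $3/4$ in place of $1$, then the state with tolerance $3\Delta/4$ is valid.*
3. *In a valid state, $U-\Delta\le\min_{P_m}q_V\le\rho^*\le U$. If $\boldsymbol\alpha^\circ$ minimizes $q_V$ on $P_m$, then $(\mathbf z,\Pi_V\mathbf w(\boldsymbol\alpha^\circ))$ is a $\Delta$-solution.*

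*Proof.* Each change in the first claim can only shrink the set in (2) and lower the score. For the second claim, both terms of the score are nonnegative on that set, and each grows by a factor of at most $4/3$.

The inequalities in the third claim follow from (2) and $q_V\le q$. Put $\mathbf w=\Pi_V\mathbf w(\boldsymbol\alpha^\circ)$. Optimality of $\boldsymbol\alpha^\circ$ gives $\langle\mathbf w,\phi_i\rangle=\langle\mathbf w,\Pi_V\phi_i\rangle\ge\|\mathbf w\|^2$ for all $i$. So the primal value of $\mathbf w$ is at least $\|\mathbf w\|^2\ge U-\Delta$. $\square$

Checking (2) is a convex problem that needs no new product. After each phase, we can therefore test whether $\Delta$ may be reduced, and double $k$ if it may not. This gives Algorithm 1.

> **Algorithm 1** Locally adaptive training of the $\rho$-SVM.
>
> 1. Input: tolerance $\delta\in(0,1]$.
> 2. Initialize $\mathbf z=\mathbf 1/m$, $V=\operatorname{span}\{\mathbf w(\mathbf z)\}$, $\Delta=2$, $k=1$.
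> 3. Run one phase, and let $V$ be its last subspace.
> 4. Replace $\mathbf z$ by a minimizer of $q$ over the convex hull of $\mathbf z$ and the iterates $\boldsymbol\alpha_1,\boldsymbol\alpha_2,\dots$ of this phase. (On this hull, $q=q_V$.)
> 5. If the state with tolerance $3\Delta/4$ is valid, the phase *succeeds*: set $\Delta\leftarrow3\Delta/4$. Otherwise it *fails*: set $k\leftarrow2k$.
> 6. If $\Delta>\delta$, go to Step 3. Otherwise output the pair in Proposition 2.

Initially both terms of the score are at most $1/2$. Hence every state of the algorithm is valid.

### 2.4 Convergence

We first show that an ensemble of the partially trained SVMs is almost as good as the model predicts. Write

$$\mathbf w(\boldsymbol\alpha_t)=\hat{\mathbf w}_t+r_t\mathbf u_t,\qquad\hat{\mathbf w}_t=\Pi_{t-1}\mathbf w(\boldsymbol\alpha_t),$$

where $r_t\ge0$ and $\mathbf u_t$ is a unit vector, or zero if $r_t=0$. Let $\mathcal G$ be the set of updates with $r_t\le2RB/N$, and let $\bar{\boldsymbol\alpha}$ be the average of $\boldsymbol\alpha_t$ over $\mathcal G$.

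**Proposition 3.** *If a phase makes all $N$ updates, then $|\mathcal G|\ge N/2$ and*

$$q(\bar{\boldsymbol\alpha})\le\frac1{|\mathcal G|}\sum_{t\in\mathcal G}q_{t-1}(\boldsymbol\alpha_t)+\frac\Delta{20}.\tag{6}$$

*Proof.* The $\mathbf u_t$ are orthogonal to each other and to $V_0$, so $\sum_t\langle\phi_i,\mathbf u_t\rangle^2\le d_i^2\le R^2c_i^2$. For $t\ge2$, we have $\mathbf w(\boldsymbol\alpha_{t-1})\in V_{t-1}$, and hence

$$r_t=\sum_i\big(\alpha_i^{(t)}-\alpha_i^{(t-1)}\big)\langle\phi_i,\mathbf u_t\rangle.$$

Taylor's theorem gives $(a-b)^2\le2\max\{a,b\}\,h(a,b)$. By the Cauchy–Schwarz inequality and Proposition 1,

$$\sum_{t\ge2}r_t\le\Bigg(\sum_{t\ge2,\,i}\frac{c_i(\alpha_i^{(t)}-\alpha_i^{(t-1)})^2}{p_i^{(N)}}\Bigg)^{1/2}\Bigg(\sum_i\frac{p_i^{(N)}d_i^2}{c_i}\Bigg)^{1/2}\le R\sqrt{2H_1H_2}\le\frac{RB}{\sqrt2}.$$

Also $r_1\le D_0(\boldsymbol\alpha_1)\le R$. As $B>3.77$, we obtain $\sum_tr_t\le RB$, and so $|\mathcal G|\ge N/2$.

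Let $\bar{\mathbf w}$ and $\bar{\mathbf g}$ be the averages of $\hat{\mathbf w}_t$ and $r_t\mathbf u_t$ over $\mathcal G$. By orthogonality,

$$\|\bar{\mathbf g}\|^2\le\frac{(2RB/N)^2}{|\mathcal G|}\le\frac{8R^2B^2}{N^3}\le10^{-4}\Delta.$$

Since $\mathbf w(\mathbf z)\in V_0$, the parallelogram law and Proposition 2 give

$$\|\hat{\mathbf w}_t-\mathbf w(\mathbf z)\|^2=2q_{t-1}(\boldsymbol\alpha_t)+2U-4q_{t-1}\Big(\frac{\boldsymbol\alpha_t+\mathbf z}2\Big)\le4\Delta.$$

Using $\bar{\mathbf g}\perp\mathbf w(\mathbf z)$, we conclude that

$$q(\bar{\boldsymbol\alpha})=\|\bar{\mathbf w}\|^2+2\langle\bar{\mathbf w}-\mathbf w(\mathbf z),\bar{\mathbf g}\rangle+\|\bar{\mathbf g}\|^2\le\|\bar{\mathbf w}\|^2+0.0401\,\Delta.$$

Convexity of the squared norm yields (6). $\square$

Next, we need the sampled columns to compete with the best subspace for $\bar{\boldsymbol\alpha}$. That subspace depends on the samples themselves. We handle this dependence by a log-determinant potential, as in online row sampling [Cohen *et al.*, 2016]. Below, $\mathbb E_{t-1}$ denotes expectation given the past.

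**Proposition 4.** *Let $\xi_1,\dots,\xi_N$ be an adapted sequence of random vectors of norm at most one. Put*

$$Y_t=\operatorname{dist}(\xi_t,\operatorname{span}\{\xi_1,\dots,\xi_{t-1}\}),\quad\mathbf C_t=\sum_{s\le t}\mathbb E_{s-1}\xi_s\xi_s',\quad\Lambda=\ln\det(\mathbf I+\mathbf C_N).$$

*For every $x>0$, with probability at least $1-2e^{-x}$,*

$$\sum_t\mathbb E_{t-1}Y_t^2\le7\Lambda+4x.$$

*Proof.* Let $X_t=\xi_t'(\mathbf I+\mathbf C_t)^{-1}\xi_t\in[0,1]$. The matrix $\mathbf C_t$ is determined by the past, so concavity of $\ln\det$ gives

$$\sum_t\mathbb E_{t-1}X_t=\sum_t\operatorname{tr}\big[(\mathbf I+\mathbf C_t)^{-1}(\mathbf C_t-\mathbf C_{t-1})\big]\le\Lambda.$$

Let $\mathbf A_t=\sum_{s\le t}\xi_s\xi_s'$. Then

$$\frac{\det(\mathbf I+\mathbf A_t)}{\det(\mathbf I+\mathbf A_{t-1})}=1+\xi_t'(\mathbf I+\mathbf A_{t-1})^{-1}\xi_t\ge1+Y_t^2\ge2^{Y_t^2}.$$

By concavity again, and since $\mathbf C_N\succeq\mathbf C_t$,

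$$(\ln2)\sum_tY_t^2\le\ln\det(\mathbf I+\mathbf C_N+\mathbf A_N)\le\Lambda+\operatorname{tr}\big[(\mathbf I+\mathbf C_N)^{-1}\mathbf A_N\big]\le\Lambda+\sum_tX_t.\tag{7}$$

Any random variable $Z\in[0,1]$ satisfies $\mathbb Ee^{\pm Z}\le\exp((e^{\pm1}-1)\mathbb EZ)$. Applying Markov's inequality to the resulting supermartingales, each of

$$\sum_tX_t\le(e-1)\sum_t\mathbb E_{t-1}X_t+x,\qquad(1-e^{-1})\sum_t\mathbb E_{t-1}Y_t^2\le\sum_tY_t^2+x$$

fails with probability at most $e^{-x}$. When both hold, (7) gives $\sum_t\mathbb E_{t-1}Y_t^2\le6.21\Lambda+3.87x$. $\square$

**Proposition 5.** *Conditionally on its initial state, a phase with $k\ge k^*(\Delta)$ succeeds with probability at least $1-2e^{-k}$. A phase with $k\ge\Delta^{-1/3}$ always succeeds.*

*Proof.* If some $Q_t$ is empty, then after Step 4 condition (2) holds with $1/2$ in place of $1$. If Step 4 lowers $U$ by at least $\Delta/4$, then all scores drop by at least $1/4$, and (2) holds with $3/4$. In both cases the phase succeeds by Proposition 2.

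Suppose that all $N$ updates are made. Let $\mu_t=D_{t-1}(\boldsymbol\alpha_t)/R$, with average $\bar\mu$ over $\mathcal G$. By (3), $q_{t-1}(\boldsymbol\alpha_t)\le U-\Delta/2+\Delta\mu_t$. Then (6) gives

$$q(\bar{\boldsymbol\alpha})\le U-\tfrac9{20}\Delta+\bar\mu\Delta.$$

So the phase succeeds if $\bar\mu\le1/5$. When $k\ge\Delta^{-1/3}$, we have $\mu_t\le1/R\le1/400$, which proves the second claim.

For the first claim, define the unit vectors $\psi_i=(\phi_i-\Pi_0\phi_i)/d_i$ for $d_i>0$. Set $\xi_t=\psi_i$ if update $t$ is made, belongs to $\mathcal G$, and draws index $i$. Set $\xi_t=0$ in all other cases. Membership in $\mathcal G$ is decided before the draw, and $\xi_1,\dots,\xi_{t-1}\in V_{t-1}$. Hence, for $t\in\mathcal G$,

$$\mathbb E_{t-1}Y_t\ge\sum_{i:\,d_i>0}\frac{\alpha_i^{(t)}d_i}R\cdot\frac{\operatorname{dist}(\phi_i,V_{t-1})}{d_i}=\mu_t.$$

Apply Proposition 4 with $x=k$, and Jensen's inequality. Outside an event of probability $2e^{-k}$, a phase with $N$ updates satisfies

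$$|\mathcal G|\,\bar\mu^2\le7\Lambda+4k.\tag{8}$$

It remains to bound $\Lambda$. We have

$$\mathbf C_N=\frac{|\mathcal G|}R\sum_{i:\,d_i>0}\bar\alpha_id_i\,\psi_i\psi_i',\qquad\operatorname{tr}\mathbf C_N\le|\mathcal G|.$$

Let $S$ attain $\sigma_k(\bar{\boldsymbol\alpha})$, and put $S_0=(\mathbf I-\Pi_0)S$. Then

$$\operatorname{dist}(\psi_i,S_0)^2\le\operatorname{dist}(\psi_i,S_0)\le\operatorname{dist}(\phi_i,S)/d_i.$$

Since $\dim S_0\le k$, the eigenvalues of $\mathbf C_N$ beyond the $k$ largest sum to at most $|\mathcal G|\sigma_k(\bar{\boldsymbol\alpha})/R$. Use $\ln(1+\lambda)\le\lambda$ for these, and concavity for the $k$ largest. With $g=|\mathcal G|/k$, inequality (8) becomes

$$\bar\mu^2\le\frac{7\ln(1+g)+4}g+\frac{7\sigma_k(\bar{\boldsymbol\alpha})}R.$$

As $g\ge2000B^{2/3}\ge4800$, the first term is below $0.014$. By (3), (6) and Proposition 2, $q(\bar{\boldsymbol\alpha})\le U+\Delta/20\le\rho^*+1.05\Delta$. Condition (1) therefore gives $\sigma_k(\bar{\boldsymbol\alpha})^2\le2.05\,k^3\Delta$, and the second term is below $0.026$. Thus $\bar\mu\le1/5$. $\square$

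We can now state the main result. Let $\Delta_j=2(3/4)^j$ and $J=\lceil\log_{4/3}(2/\delta)\rceil$.

**Theorem 1.** *Algorithm 1 always returns a $\delta$-solution. For every $\zeta\in(0,1)$, with probability at least $1-\zeta$, its total number of updates satisfies*

$$T\le C(\ln2m)^{2/3}\sum_{j=0}^{J-1}\Big(k^*(\Delta_j)+\ln\frac{4J}\zeta\Big),\tag{9}$$

*where $C$ is an absolute constant. In particular, $T=\tilde O(k^*(\delta))$. Moreover, $T\le C(\ln2m)^{2/3}\delta^{-1/3}$ for every outcome of the random draws. The algorithm uses at most $2T+1$ products with $\mathbf K$.*

*Proof.* Put $k_0=\ln(4J/\zeta)$ and $\bar k_j=\max\{k^*(\Delta_j),k_0\}$, which is nondecreasing in $j$. Each pair $(\Delta_j,k)$ is used in at most one phase. By Proposition 5, the probability that some phase with $\Delta=\Delta_j$ and $k\ge\bar k_j$ fails is at most

$$J\sum_{k\ge k_0}2e^{-k}\le4Je^{-k_0}=\zeta.$$

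Otherwise, $k\le2\bar k_j$ whenever $\Delta=\Delta_j$. The phases with this tolerance use distinct powers of two for $k$, and these sum to at most $4\bar k_j$. A phase makes $O(kB^{2/3})$ updates, so (9) follows. Since $\Delta_j>\delta$ for $j<J$, we also have $k^*(\Delta_j)\le k^*(\delta)$.

By the second claim of Proposition 5, the same count holds surely with $\Delta_j^{-1/3}$ in place of $\bar k_j$, and $\sum_{j<J}\Delta_j^{-1/3}=O(\delta^{-1/3})$. So the algorithm terminates, and its output is correct by Proposition 2. $\square$

## 3 Convergence Rates and Their Optimality

Section 3.1 bounds the local dimension in terms of the patterns near the margin. Section 3.2 shows that the resulting exponents cannot be improved, and Section 3.3 discusses the cost of an update.

### 3.1 Patterns near the Margin

Let $\mathbf w^*$ be the optimal weight vector, and $s_i=\langle\mathbf w^*,\phi_i\rangle-\rho^*\ge0$ the slack of pattern $i$. Since $\|\mathbf w^*\|^2=\rho^*$,

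$$q(\boldsymbol\alpha)-\rho^*=\|\mathbf w(\boldsymbol\alpha)-\mathbf w^*\|^2+2\sum_i\alpha_is_i.$$

By Jensen's inequality, $k^*(\Delta)\le k$ as soon as some subspace $S$ of dimension at most $k$ satisfies

$$\operatorname{dist}(\phi_i,S)^2\le k^3(s_i+\Delta)\qquad\text{for all }i.\tag{10}$$

Patterns with $s_i\ge k^{-3}$ satisfy (10) automatically.

**Corollary 1.** *Let $A,\kappa>0$, $\gamma\ge0$ and $0\le a<1/2$. Suppose that for every $k\ge1$, some subspace $S_k$ of dimension at most $k$ satisfies*

$$\operatorname{dist}(\phi_i,S_k)\le Ak^{-\gamma}(s_i+\delta)^a\qquad\text{whenever }s_i<\kappa.\tag{11}$$

*Then, with probability at least $1-\zeta$,*

$$T=O\bigg((\ln2m)^{2/3}\bigg[\Big(\frac{A^2}{\delta^{1-2a}}\Big)^{\frac1{3+2\gamma}}+J\Big(\kappa^{-1/3}+\ln\frac{4J}\zeta\Big)\bigg]\bigg),\tag{12}$$

*where the implied constant depends only on $\gamma$ and $a$.*

*Proof.* Let $\Delta\ge\delta$. The square of the right side of (11) is at most $A^2k^{-2\gamma}\Delta^{2a-1}(s_i+\Delta)$. So (10) holds once $k^{3+2\gamma}\ge A^2\Delta^{2a-1}$ and $k\ge\kappa^{-1/3}$. Substitute into (9) and sum the geometric series. $\square$

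For a Matérn kernel of order $\nu$ on $[0,1]^d$, the features of a grid of spacing $h$ span a subspace within distance $O(h^\nu)$ of every $\varphi(\mathbf x)$ [Wendland, 2005]. Thus (11) holds for all patterns, with $\gamma=\nu/d$ and $a=0$. This gives $T=\tilde O(\delta^{-d/(3d+2\nu)})$ on every training set. The case $a>0$ covers data whose fit improves as the patterns approach the margin.

At the other extreme, suppose that the patterns with $s_i<\kappa$ span $r$ dimensions. Then (10) gives $k^*(\Delta)\le\max\{r,\lceil\kappa^{-1/3}\rceil\}$ for every $\Delta$. Consequently, $T=\tilde O(r+\kappa^{-1/3})$ is polylogarithmic in $1/\delta$, with no dependence on the smallest eigenvalue of $\mathbf K$.

### 3.2 Lower Bound

For $\rho,b>0$ with $\rho+b^2\le1$, let $\mathcal K(n,\rho,b)$ contain the kernel matrices of $2n$ patterns of the form $\phi_i=\sqrt\rho\,\mathbf e+\chi_i$. Here $\mathbf e$ is a unit vector, and the $\chi_i$ are orthogonal to $\mathbf e$, have norm at most $b$, and span at most $n+1$ dimensions.

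Like [Braverman *et al.*, 2020; Wu and Fang, 2026], we use the uncertainty in the smallest eigenvalue of a Wishart matrix. Our algorithm also sees the diagonal, so we replace their conditioning arguments by a volume argument.

**Theorem 2.** *There are absolute constants $c_0,n_0>0$ with the following property. Let $n\ge n_0$ and $\delta\le c_0b^2/n^3$. Every randomized algorithm that is given the diagonal and makes at most $c_0n$ products fails, with probability greater than $1/3$, to return a $\delta$-solution on some matrix in $\mathcal K(n,\rho,b)$.*

*Proof.* Let $M=n+1$ and $\omega=1/200$. Let $\mathbf W$ be the Gram matrix of independent standard Gaussian vectors $\mathbf a_0,\dots,\mathbf a_n\in\mathbb R^{M+1}$. Its density on the positive semidefinite cone is proportional to $e^{-\operatorname{tr}\mathbf W/2}$. We use four facts.

- Translating the cone by $x\mathbf I$ shows that $\Pr(\lambda_{\min}(\mathbf W)\ge x)=e^{-Mx/2}$.
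- By rotation invariance, the corresponding unit eigenvector $\mathbf v$ is uniform up to sign, and independent of the eigenvalues. Its coordinate $v_0$ has density at most $\sqrt{M/2\pi}$, so $\Pr(|v_0|<\omega/\sqrt M)\le\omega$.
- The squared distance from $\mathbf a_0$ to $\operatorname{span}\{\mathbf a_1,\dots,\mathbf a_n\}$ is chi-squared with two degrees of freedom. It is at least $1$ with probability $e^{-1/2}>0.6$.
- We have $\Pr(\|\mathbf W\|^{1/2}>\sqrt M+\sqrt{M+1}+t)\le e^{-t^2/2}$ [Davidson and Szarek, 2001]. Hence $\Pr(\|\mathbf W\|>10M)\to0$.

*The instance.* Put $\beta=\omega/M$ and $\tau^2=b^2/(20M)$. Take the $2n$ patterns $\sqrt\rho\,\mathbf e+\tau(\beta\mathbf a_0\pm\mathbf a_i)$, $i=1,\dots,n$, with $\mathbf e\perp\mathbb R^{M+1}$. Their kernel matrix lies in $\mathcal K(n,\rho,b)$ whenever $\|\mathbf W\|\le10M$. Its optimal value is

$$\rho^*=\rho+\tau^2\beta^2\Psi,\qquad\Psi=\min\Big\{\mathbf u'\mathbf W\mathbf u:\ u_0=1,\ \sum_{i\ge1}|u_i|\le1/\beta\Big\}.$$

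By the third fact, $\Pr(\Psi\ge1)>0.6$. Let $E$ be the event $\lambda_{\min}(\mathbf W)\le\omega^2/(2M)$, so that $\Pr(E)\le\omega^2/4$. If $E$ holds and $|v_0|\ge\omega/\sqrt M$, then $\mathbf u=\mathbf v/v_0$ is feasible and $\Psi\le1/2$. Therefore

$$\Pr(E,\ \Psi>1/2)\le\omega^3/4.\tag{13}$$

*A test.* Suppose that an algorithm contradicts the theorem. Run it independently $L$ times, where $L$ is a constant with $3^{-L}\le\omega^2/2000$, and evaluate $q$ at each output $\mathbf z$. Let $F$ be the event that no run gives $\mathbf z\in P_m$ with $q(\mathbf z)<\rho+\tau^2\beta^2$. Then $\Psi\ge1$ implies $F$. For small $c_0$ we have $\delta\le\tau^2\beta^2/4$, so for large $n$,

$$\Pr(F,\ \Psi\le1/2)\le3^{-L}+\Pr(\|\mathbf W\|>10M)<\omega^2/800.\tag{14}$$

*What the test cannot see.* For small $c_0$ and large $n$, the test can be simulated from the diagonal of $\mathbf W$, its zeroth column, and at most $M/4$ products with $\mathbf W$. Condition on the random seeds and on these answers. Each answer is a linear function of $\mathbf W$ chosen from the earlier ones, so each conditioning restricts the density to an affine subspace. The trace is fixed by the diagonal. Thus $\mathbf W$ is conditionally uniform on a compact slice $\Omega$ of the cone, which almost surely has dimension at least

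$$M(M+1)/2-2M-M^2/4\ge M^2/8.$$

Suppose that $\Omega$ contains a matrix $\mathbf W_0$ of norm at most $10M$, and let $t=\omega^2/(20M^2)$. Consider a point of $\Omega$ outside $t\mathbf W_0+(1-t)\Omega$. Extending the ray from $\mathbf W_0$ through it until it leaves the cone, we can write it as $s\mathbf W_0+(1-s)\mathbf W_1$, with $0\le s<t$ and $\mathbf W_1$ singular. Its smallest eigenvalue is then at most $10Mt=\omega^2/(2M)$. Comparing volumes, the conditional probability of $E$ is at least

$$1-(1-t)^{M^2/8}\ge\omega^2/200.$$

The event that $F$ holds and such a $\mathbf W_0$ exists is determined by the seeds and answers. It contains $\{\Psi\ge1,\ \|\mathbf W\|\le10M\}$, so its probability is at least $1/2$ for large $n$. Hence $\Pr(F\cap E)\ge\omega^2/400$. By (13),

$$\Pr(F,\ \Psi\le1/2)\ge\omega^2/400-\omega^3/4=\omega^2/800,$$

which contradicts (14). $\square$

Every matrix in $\mathcal K(n,\rho,b)$ has local dimension at most $n+2$. So the linear dependence on $k^*$ in Theorem 1 is necessary.

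The exponents in Corollary 1 are also optimal. Fix $A,\rho\le1/2$, and set $b^2=\delta n^3/c_0$. Choose $S_k=\operatorname{span}\{\mathbf e\}$ for $k\le n+1$, and the span of all patterns for larger $k$. Then the whole class satisfies (11), for any $\kappa$, provided that $b\le A(n+1)^{-\gamma}\delta^a$. This also ensures $\rho+b^2\le1$. The largest admissible $n$ gives, as $\delta\to0$, a lower bound of

$$\Omega\Big(\big(A^2/\delta^{1-2a}\big)^{1/(3+2\gamma)}\Big)$$

products. It matches the leading term of (12) up to the factor $(\ln2m)^{2/3}$, for every $\gamma$ and $a$.

### 3.3 Computational Issue

Like the theorem of [Tsang and Kwok, 2007], Theorem 1 counts updates, and assumes that each projection is computed exactly. An update needs one full kernel product and at most $m$ further kernel evaluations. Our projection is more expensive than their one-dimensional search. It is a convex program in $m$ variables, described by a stored factor of rank at most $2T+1$, and the same holds for Steps 4–6. The gain proved here is thus in the number of passes over the kernel matrix, and we make no claim about total running time. The constants have not been optimized.

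## 4 Conclusion

We have shown that the number of multiplicative updates needed to train a hard-margin SVM is governed by the geometry of its nearly optimal solutions. A single algorithm, given only the tolerance, uses $\tilde O(k^*(\delta))$ updates and attains the optimal exponent on all the classes (11) simultaneously. It remains open whether the same guarantee is possible with a closed-form update, or without randomization.

## References

[Acciaio *et al.*, 2013] B. Acciaio, M. Beiglböck, F. Penkner, W. Schachermayer, and J. Temme. A trajectorial interpretation of Doob's martingale inequalities. *Annals of Applied Probability*, 23(4), 2013.

[Braverman *et al.*, 2020] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In *COLT*, 2020.

[Chen *et al.*, 2022] Y. Chen, E.N. Epperly, J.A. Tropp, and R.J. Webber. Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. arXiv:2207.06503, 2022.

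[Clarkson, 2010] K.L. Clarkson. Coresets, sparse greedy approximation, and the Frank-Wolfe algorithm. *ACM Transactions on Algorithms*, 6(4), 2010.

[Cohen *et al.*, 2016] M.B. Cohen, C. Musco, and J. Pachocki. Online row sampling. In *APPROX/RANDOM*, 2016.

[Cristianini *et al.*, 1999] N. Cristianini, C. Campbell, and J. Shawe-Taylor. Multiplicative updatings for support vector machines. In *ESANN*, 1999.

[Davidson and Szarek, 2001] K.R. Davidson and S.J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

[Deshpande and Varadarajan, 2007] A. Deshpande and K. Varadarajan. Sampling-based dimension reduction for subspace approximation. In *STOC*, 2007.

[Garber, 2020] D. Garber. Revisiting Frank-Wolfe for polytopes: Strict complementarity and sparsity. In *NeurIPS*, 2020.

[Ji *et al.*, 2021] Z. Ji, N. Srebro, and M. Telgarsky. Fast margin maximization via dual acceleration. In *ICML*, 2021.

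[Karmarkar *et al.*, 2026a] I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

[Karmarkar *et al.*, 2026b] I. Karmarkar, L. O'Carroll, and A. Sidford. Fast, parallel, query-efficient binary classification. arXiv:2607.04062, 2026.

[Kornowski and Shamir, 2025] G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games: Linear separability and Nash equilibria. In *COLT*, 2025.

[Lemaréchal *et al.*, 1995] C. Lemaréchal, A. Nemirovskii, and Y. Nesterov. New variants of bundle methods. *Mathematical Programming*, 69, 1995.

[Loginov *et al.*, 2026] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

[Nesterov, 2005] Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103(1), 2005.

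[Ouyang, 2026] Y. Ouyang. An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball. arXiv:2609.10314, 2026.

[Tsang and Kwok, 2007] I.W. Tsang and J.T. Kwok. Ensembles of partially trained SVMs with multiplicative updates. In *IJCAI*, 2007.

[Warmuth *et al.*, 2006] M.K. Warmuth, J. Liao, and G. Rätsch. Totally corrective boosting algorithms that maximize the margin. In *ICML*, 2006.

[Wendland, 2005] H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

[Wu and Fang, 2026] W. Wu and C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095, 2026.
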